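# Population Recovery from Unknown Correlated Noise: Bounded-Degree Markov Random Fields at Any Fixed Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract**

In noisy population recovery one observes strings $v\oplus e$, where $v$ is drawn from an unknown distribution on $k$ strings of length $n$, and $e$ is noise independent of $v$. Lovett and Zhang gave a quasi-polynomial time algorithm for unknown noise whose bits are independent and biased. We allow the noise to be any unknown Markov random field, on an unknown graph, whose degree and interaction strength are bounded by arbitrary constants. In time $(n/\varepsilon)^{O(\log^6k)}$ we find a noise model of the same kind, and a population of $O(k(\log n+\varepsilon^{-2}))$ strings, which reproduce the observed distribution within statistical distance $\varepsilon$. We need no separation between the strings, no bias in the noise and no decay of correlations, so the result covers noise that is NP-hard to sample. The main tool is a Poincaré inequality for a class of sparse functions, which holds at every fixed temperature.

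## 1 Introduction

Suppose that a laboratory receives reads of a few unknown genetic variants, all produced by one uncalibrated machine. The machine makes errors in bursts, and an error at one position may provoke errors at other positions far away. Two positions can then be correlated in the data for two reasons: the variants differ there, or the machine tends to fail there jointly. Can the laboratory efficiently build a model of both the population and the machine from the reads alone?

This is a version of the population recovery problem of Dvir et al. [DRWY12] and Wigderson and Yehudayoff [WY16]. For independent bit flips of a known constant rate, the algorithms of [WY16; LZ15] were improved to polynomial time by De, Saks and Tang [DST16]. The work closest to ours is that of Lovett and Zhang [LZ16]. They considered independent flips whose rates are unknown and bounded away from $1/2$, and gave an algorithm that is quasi-polynomial in the population size $k$. By comparison, the algorithm of Feldman, O'Donnell and Servedio [FOS08] for general mixtures of product distributions takes time $(n/\varepsilon)^{O(k^3)}$.

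The standard model for dependent bits is a Markov random field. A single field of bounded degree and strength can be learned efficiently at every temperature [Bre15; KM17; HKM17]. For mixtures of fields, Anandkumar et al. [AHHK12] recover the union of the graphs and tree approximations of the components. They require rank conditions, and a variable that is independent of the others within each component. We know of no earlier algorithm, quasi-polynomial in $k$, for an arbitrary population whose noise is an arbitrary field of this kind.

To define the model, write a function $H:\{0,1\}^n\to\mathbb R$, called a *Hamiltonian*, as $H=\sum_{T\ne\emptyset}H_T\chi_T$, where $\chi_T(x)=(-1)^{\sum_{i\in T}x_i}$. Let
$$\nu_H(x)=e^{H(x)}/Z(H),\qquad Z(H)=\sum_xe^{H(x)}.$$
We say that $H$ is *supported on* a graph $\Gamma$ if every $T$ with $H_T\neq0$ is a clique of $\Gamma$. It is *$(d,\beta)$-local* if it is supported on a graph of maximum degree at most $d$, and flipping one bit changes its value by at most $\beta$. Let $\pi$ be a distribution on at most $k$ strings, the *centers*. A noisy sample is generated in two steps:

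- Draw $v\sim\pi$ and, independently, $e\sim\nu_H$.
- Reveal $x=v\oplus e$.

We write $\sigma(\pi,H)$ for the law of $x$. The model includes independent flips and Markov chains with probabilities bounded away from $0$ and $1$. It also includes Ising models with bounded couplings and fields on any graph of bounded degree.

### 1.1 Our results

The true parameters are not identifiable even for independent noise [LZ16]. As in that work, we ask for parameters that generate nearly the observed distribution. The algorithm is given $k,d,\beta$, but not $\pi$, $H$ or the graph.

**Theorem 1.1 (Main theorem).** *Fix any $d,\beta$. Let $\pi$ be an unknown distribution on $\{0,1\}^n$ of support size at most $k$, and let $H$ be an unknown $(d,\beta)$-local Hamiltonian. There is an algorithm which, given $\varepsilon\in(0,1)$ and samples from $\sigma(\pi,H)$, runs in time $(n/\varepsilon)^{O(\log^6k)}$ and returns*

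- *a distribution $\hat\pi$ of support size $O(k(\log n+\varepsilon^{-2}))$, and*
- *a $(d,\beta+1)$-local Hamiltonian $\hat H$,*

*such that, with probability at least $0.9$, the statistical distance between $\sigma(\hat\pi,\hat H)$ and $\sigma(\pi,H)$ is at most $\varepsilon$. The implicit constants depend on $d,\beta$.*

Polynomial time should not be expected. Let $\pi$ be uniform on the even-weight strings supported on a hidden set $S$ of size $1+\log k$. Let the noise be independent, of rate $1/4$ on $S$ and $1/2$ elsewhere. Then $\sigma$ is proportional to $1+\chi_S/(2k)$. This is a sparse noisy parity, for which known algorithms need time $n^{\Omega(\log k)}$; compare [FOS08].

Two features of the theorem are weaker than in [LZ16]. The bound $\beta$ excludes nearly noiseless coordinates, and the output may have more than $k$ centers. The second difference disappears under the natural extension of their hypothesis. Call the noise *$\mu$-bounded* if $|\mathbb E\,\chi_S(e)|\ge\mu^{|S|}$ for all $S$.

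**Corollary 1.2.** *In the setting of Theorem 1.1, suppose that the noise is also $\mu$-bounded for a fixed $\mu>0$. Then $\hat\pi$ can be taken to have support size at most $k$, with running time $(nk/\varepsilon)^{O(\log^7k)}$.*

### 1.2 Proof overview

We keep the plan of [LZ16]: list candidates for the noise, find a population for each, and select one. At low temperature even the last step is a problem. The usual selection procedures sample from the candidates or compute their probabilities, and both tasks are NP-hard for fields of bounded degree [SS14]. We therefore use the data itself to estimate ratios of partition functions. Write $H^v(x)=H(x\oplus v)$.

**Theorem 1.3 (Recovering the noise).** *In the setting of Theorem 1.1, let $\xi\in(0,1)$. In time $n^{O(\log^6k)}\xi^{-O(\log^5k)}$ one can compute a Hamiltonian $F$, a list $\mathcal H$ of $(d,\beta+1)$-local Hamiltonians, and a number $z(\hat H)$ for each $\hat H\in\mathcal H$. With probability at least $0.99$ there are a center $v$ and a set $B$ of $O(\log^2k)$ coordinates such that*

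1. *$|F_T-H^v_T|\le\xi$ for every $T\not\subseteq B$;*
2. *some $\hat H\in\mathcal H$ has $\|\hat H-H^v\|_\infty\le\xi$;*
3. *$|z(\hat H)-\ln(Z(\hat H)/Z(F))|\le\xi$ for every $\hat H\in\mathcal H$.*

To prove this, we give the samples signed weights that depend on $O(\log k)$ coordinates. For suitable weights, the resulting signed measure nearly satisfies the single-bit flip equations of one field $\nu_F$. For a general function this says little about its global shape, since the restriction of $\nu_F$ to one phase also nearly satisfies them. Our Poincaré inequality (Theorem 3.1) rules this out for the sparse functions that arise here. The weighted samples therefore let us compute expectations under $\nu_F$.

The same inequality allows us to test the flip equations from samples. In particular, it gives the following.

**Theorem 1.4 (Small marginals suffice).** *Fix $d,\beta$. Let $\pi,\pi'$ have support size at most $k$, and let $H,H'$ be $(d,\beta)$-local, possibly on different graphs. There is $C=C(d,\beta)$ such that, if the marginals of $\sigma(\pi,H)$ and $\sigma(\pi',H')$ on every set of at most $C\log k$ coordinates are $\delta$-close, then the two distributions are $n^{O(\log^4k)}\delta$-close in statistical distance.*

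Given the noise, we list the centers using nonnegative test functions built from a rearrangement inequality. Finally, all shifts of a Hamiltonian have the same partition function. Hence the numbers $z(\hat H)$ are all we need to compare likelihoods.

### 1.3 Open problems

The exponent $\log^6k$ is presumably not optimal, and it would be interesting to reach $O(\log k)$.

We also do not know whether a similar theorem holds when each of the $k$ centers has its own unrelated Hamiltonian. Our Poincaré inequality fails in that generality, as we show in Section 3.

## 2 Preliminaries

### 2.1 Noisy distributions

We assume $n,k\ge2$ and $d\ge1$, and put $L=\log_2k$. The letters $c,C$ denote small and large positive constants. These and all implicit constants may depend on $d,\beta$ and on the parameter $r$ defined below. Running times count real operations. When we pass to a subcube, $n$ remains an upper bound on the dimension.

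Let $x^{\oplus i}$ be $x$ with bit $i$ flipped, and let $\partial_iQ(x)=Q(x^{\oplus i})-Q(x)$. The *influence* of $i$ on $Q$ is $\|\partial_iQ\|_\infty$. Since $\partial_iQ=-2\sum_{T\ni i}Q_T\chi_T$,
$$|Q_T|\le\tfrac12\|\partial_iQ\|_\infty\qquad(i\in T).\tag{1}$$
A $(d,\beta)$-local Hamiltonian has at most $2^d$ nonzero coefficients involving any given coordinate.

In a graph $\Gamma$, the set $N[i]$ consists of $i$ and its neighbors. A set of coordinates is *scattered* if their pairwise distances are at least $4$. In that case no clique meets two of the sets $N[i]$.

We write $\|f\|_1=\sum_x|f(x)|$ and $\langle f,g\rangle=\sum_xf(x)g(x)$. Note that $\sigma(\pi,H)=\sum_v\pi(v)\nu_{H^v}$ and $Z(H^v)=Z(H)$.

### 2.2 Sparse sums

**Definition 2.1.** *A* $k$-sum *with parameters $(d,\beta,r)$ is a function $\sum_{j\le k}c_je^{Q_j}$ with arbitrary real $c_j$, such that*

- *the $Q_j$ are supported on one graph $\Gamma$ of maximum degree at most $d$;*
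- *all their influences are at most $\beta$;*
- *for each $i$, there are at most $r$ distinct functions among $\partial_iQ_1,\dots,\partial_iQ_k$.*

The parameters will always be constants, and we usually omit them. Terms with $c_j=0$ are discarded. Fixing coordinates preserves the parameters and does not increase any influence. By linear algebra, a $k$-sum can be rewritten using at most $2^n$ of its terms, so we may assume $L\le n$.

The noisy distribution $\sigma(\pi,H)$ is a $k$-sum with $r=2^{d+1}$, because $\partial_iH^v$ depends only on the restriction of $v$ to $N[i]$.

### 2.3 Previous work: independent noise

The algorithm of [LZ16] finds a subcube of codimension at most $\log k$ in which one center dominates. It guesses and inverts the noise on those coordinates, and then reads off the remaining noise rates. The subcube comes from the following theorem, which we use only for Corollary 1.2.

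**Theorem 2.2 ([WY16]).** *For every $V\subseteq\{0,1\}^n$ of size at most $k$ there are sets $S_v$ of size at most $\log k$, for $v\in V$, with the following property. Draw an edge from $v$ to each $u\in V\setminus\{v\}$ that agrees with $v$ on $S_v$. Then every directed path has at most $\log k$ edges.*

Correlated noise cannot be inverted one coordinate at a time, and it need not be invertible at all. Still, our filters in Section 4 are modeled on this method. The principle that boundedly many values per coordinate give relations of logarithmic degree also appears in the work of Chen and Moitra [CM19] on mixtures of subcubes. Theorem 1.4 plays a role similar to their moment bounds, and to the reverse Bonami–Beckner inequality of [LZ15]. The relevance of Poincaré inequalities to estimation from local equations was brought out in [KHR23].

## 3 A Poincaré inequality for sparse sums

Call a distribution $p$ *smooth* if $p(x^{\oplus i})\le e^\beta p(x)$ for all $x$ and $i$. Fix such a $p$, and define
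$$\|G\|_p=\mathbb E_{x\sim p}|G(x)|,\qquad \mathcal E(G)=\max_i\|\partial_iG\|_p.$$
Flipping one input bit of a function increases its norm by a factor of at most $e^\beta$. This is the only property of $p$ that we use.

**Theorem 3.1.** *Let $G=\sum_jc_je^{Q_j}$ be a $k$-sum.*

*(i) There is $a\in\mathbb R$ with $\|G-a\|_p\le n^{O(L^3)}\mathcal E(G)$.*

*(ii) There is $R=O(L^2)$ such that the following holds for all $\gamma\in(0,1]$. If every $Q_j$ has more than $R$ coordinates of influence at least $\gamma$, then $\|G\|_p\le(n/\gamma)^{O(L^3)}\mathcal E(G)$.*

The bound on $r$ is essential. For even $k$, the majority of $k-1$ bits is a linear combination of $k$ functions $e^{t\sum_ix_i}$ with $t\in[0,1]$. Let $p$ be the equal mixture of the $1/4$-biased and $3/4$-biased product distributions. Then majority is $\Omega(1)$-far from every constant, although its value of $\mathcal E$ is $e^{-\Omega(k)}$.

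The proof fixes more and more coordinates, in a way that cancels terms but barely changes $G$. For $z\in\{0,1\}^{N[i]}$, let $x^z$ be $x$ overwritten by $z$ on $N[i]$. A *block operator at $i$* has the form
$$(KG)(x)=\sum_{z}\kappa(z)G(x^z),\qquad\text{where }\sum_z\kappa(z)=1.$$
Its *weight* is $\sum_z|\kappa(z)|$. A *plain* operator uses a single $z$, and has weight $1$.

A term $Q_j$ is *$\gamma$-active at $i$* if some coordinate within distance $2$ of $i$ has influence at least $\gamma$ on it. The next claim says that the cost of applying many block operators depends on how many of them each term notices.

**Claim 3.2.** *There is a constant $c_0\in(0,1)$ for which the following holds. Let $G$ be a $k$-sum and let $I$ be scattered. For $i\in I$, let $K_i$ be a block operator at $i$ of weight at most $\lambda$, where $\lambda\geq1$. Let $0<\gamma\le c_0/(\lambda n^2)$, and suppose that every term is $\gamma$-active at no more than $\ell$ elements of $I$. Then $G'=(\prod_{i\in I}K_i)G$ satisfies*
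$$\|G-G'\|_p+\mathcal E(G')\le(\lambda n)^{O(\ell+L)}\mathcal E(G).$$

*Proof.* Fix $x$, and for each $i\in I$ fix a vector $u_i$ supported on $N[i]$. For $S\subseteq I$, consider the iterated difference
$$\Delta(S)=\sum_{S'\subseteq S}(-1)^{|S\setminus S'|}\,G\Big(x\oplus\bigoplus_{i\in S'}u_i\Big).$$
No clique meets two blocks, so
$$\Delta(S)=\sum_jc_je^{Q_j(x)}\prod_{i\in S}a_{j,i},\qquad a_{j,i}=e^{Q_j(x\oplus u_i)-Q_j(x)}-1.\tag{2}$$
For each $i$, the numbers $a_{j,i}$ take at most $r^{d+1}$ values. If $Q_j$ is not active at $i$, then $|a_{j,i}|\le b:=2(d+1)\gamma$.

Put
$$m=\lfloor2r^{d+1}\ln k\rfloor+1,\qquad s_0=2\ell+m,\qquad\theta=2mb.$$
Since $m=O(n)$, we can choose $c_0$ so that $\lambda n\theta\le1/2$. Let $M(x)$ be the sum of $|\Delta(S)|$ over all $S$ with $1\le|S|\le s_0$ and all choices of $(u_i)_{i\in S}$. By telescoping and smoothness, each summand has norm at most $C^{|S|}\mathcal E(G)$ as a function of $x$. Thus $\|M\|_p\le(Cn)^{s_0}\mathcal E(G)$.

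We show by induction on $|S|$ that
$$|\Delta(S)|\le M(x)\,\theta^{|S|-s_0}\qquad(S\ne\emptyset).\tag{3}$$
This is clear for $|S|\le s_0$. For larger $S$, we eliminate the terms greedily. While at least $2\ell$ elements of $S$ are unused, averaging gives an unused $i$ at which at least half of the remaining terms are inactive. Hence some value $b_i$, with $|b_i|\le b$, equals $a_{j,i}$ for at least a $1/(2r^{d+1})$ fraction of the remaining terms. Use $i$ and eliminate these terms.

After at most $m$ steps no term remains. If $S_0$ is the set of used elements, then $\prod_{i\in S_0}(a_{j,i}-b_i)=0$ for every $j$. Expanding this product and using (2) gives
$$\Delta(S)=-\sum_{\emptyset\ne T\subseteq S_0}\Big(\prod_{i\in T}(-b_i)\Big)\Delta(S\setminus T).$$
All the sets $S\setminus T$ are nonempty. By induction, the right side is at most
$$M(x)\theta^{|S|-s_0}\big((1+b/\theta)^m-1\big)$$
in absolute value. The last factor is at most $e^{1/2}-1<1$, which proves (3).

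Now $G(x\oplus\bigoplus_{i\in I}u_i)-G(x)=\sum_{S\ne\emptyset}\Delta(S)$. Multiply this by $\prod_i\kappa_i((x\oplus u_i)_{N[i]})$ and sum over all choices of the $u_i$. The left side becomes $G'(x)-G(x)$. In the summand for $S$, the coefficients of each block outside $S$ sum to $1$. Therefore
$$|G'(x)-G(x)|\le M(x)\sum_{s\ge1}(\lambda n)^s\theta^{\max(s-s_0,0)}\le3(\lambda n)^{s_0}M(x).$$
Take expectations, and use $\mathcal E(G')\le\mathcal E(G)+(1+e^\beta)\|G-G'\|_p$. □

**Claim 3.3.** *There is $R=O(L^2)$ for which the following holds. Let $G$ be a $k$-sum and let $\gamma\in(0,1]$. Call a term* wide *if it has more than $R$ coordinates of influence at least $\gamma$. Then there is a linear combination $G'$ of the terms that are not wide, all under one restriction, such that*
$$\|G-G'\|_p+\mathcal E(G')\le(n/\gamma)^{O(L^3)}\mathcal E(G).$$

*Proof.* We first explain how to cancel a term. Suppose that $\|\partial_iQ_j\|_\infty\ge\gamma'$, where $0<\gamma'\le1$. The function $\partial_iQ_j$ changes sign when bit $i$ is flipped, so some $z\in\{0,1\}^{N[i]}$ has $q:=e^{\partial_iQ_j(z)}\le e^{-\gamma'}$. Define
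$$(KG)(x)=\frac{G(x^{z'})-qG(x^z)}{1-q},\qquad z'=z^{\oplus i}.\tag{4}$$
This block operator has weight at most $4/\gamma'$. It maps every term to a scalar multiple of its restriction to $z$. The scalar is zero for each term whose derivative at $i$ is $\partial_iQ_j$.

We will fix $R$ at the end. If there is no wide term, take $G'=G$. Otherwise choose, for each wide $Q_j$, a set $A_j$ of $R$ coordinates of influence at least $\gamma$. Let $A$ be the union of these sets, and give coordinate $i$ the mass
$$\omega(i)=(2d)^{-\operatorname{dist}(i,A)}.$$
All distances refer to the original graph. The total mass is at most $2|A|\le2kR$, and the masses of neighbors differ by a factor of at most $2d$.

Set $t=\lceil L\rceil+3$, $M_s=2kR/2^s$, and $\gamma_s=\gamma\,(c_0/4n^2)^{t-s}$. We construct sums $G=G_0,G_1,\dots,G_t$ with the following invariant:

> For every term of $G_s$, the coordinates of influence at least $\gamma_s$ have total mass at most $M_s$.

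It holds for $s=0$. Given $G_s$ with $s<t$, put $\rho=C_1L/M_s$ for a large constant $C_1$. Since $M_s\ge R/4$, we have $\rho\le1/(2(d+1)^3)$ once $R\ge CL$.

Mark each coordinate $i$ independently with probability $\rho\,\omega(i)$. Let $I$ consist of the marked coordinates with no other mark within distance $3$. At each $i\in I$, choose $K_i$ uniformly from a list of $r$ operators. The list contains an operator (4) for each distinct derivative at $i$ of norm at least $\gamma_{s+1}$, and is padded with plain operators.

Fix a term of $G_s$. We bound the probabilities of two bad events.

*The term is active too often.* The coordinates at which it is $\gamma_s$-active have mass $O(M_s)$. The expected number of marks among them is thus $O(C_1L)$. By a Chernoff bound, there is $\ell=O(L)$, independent of $R$, such that this number exceeds $\ell$ with probability at most $1/(4k)$.

*The term survives although its coordinates of influence at least $\gamma_{s+1}$ have mass more than $M_s/2$.* By greedy coloring, such a set of coordinates contains a subset of mass $\Omega(M_s)$ with pairwise distances at least $7$. Each $i$ in this subset belongs to $I$ and cancels the term with probability at least $\rho\,\omega(i)/(2r)$. These events are independent. So the term survives with probability at most $e^{-\Omega(C_1L)}\le1/(4k)$.

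Fix an outcome in which no bad event occurs for any term, and let $G_{s+1}=(\prod_{i\in I}K_i)G_s$. Restrictions do not increase influences, so the invariant is preserved. Claim 3.2, with $\lambda=4/\gamma_{s+1}$ and threshold $\gamma_s$, gives
$$\|G_s-G_{s+1}\|_p+\mathcal E(G_{s+1})\le(n/\gamma)^{O(L^2)}\mathcal E(G_s).$$
Hence $G'=G_t$ satisfies the stated bound.

Suppose that a wide term $Q_j$ survives all the rounds. Call $a\in A_j$ *touched* if, in some round, an element of $I$ lies within distance $2$ of $a$. Until then, the derivative of the term at $a$ is unchanged. The term is therefore active at the element that first touches $a$, and so at most $t\ell(d+1)^2$ elements of $A_j$ are touched.

Choose $R=O(L^2)$ to be at least $CL$ and at least twice this number. The untouched elements of $A_j$ then have total mass at least $R/2$, and each still has influence at least $\gamma=\gamma_t$. This contradicts the invariant, since $M_t\le R/4$. □

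*Proof of Theorem 3.1.* In (ii) every term is wide, so Claim 3.3 gives $G'=0$.

For (i), apply Claim 3.3 with $\gamma=c_0/n^2$. Each term of $G'$ is $\gamma$-active at $O(L^2)$ coordinates, and this remains true under restrictions. Partition the coordinates into at most $(d+1)^3$ scattered sets. Apply Claim 3.2 with plain operators to each set in turn. This costs a further factor $n^{O(L^2)}$, and the resulting function is constant. □

## 4 Filters

**Definition 4.1 (Filters).** *A* filter *on $W\subseteq[n]$ is a function $\varphi(y)=\prod_{i\in W}\varphi_i(y_i)$, where $\varphi_i:\{0,1\}\to[-1,1]$. Its* width *is $|W|$. For $f:\{0,1\}^n\to\mathbb R$, define*
$$f^\varphi(x)=\sum_{y\in\{0,1\}^W}\varphi(y)f(y,x),\qquad x\in\{0,1\}^{[n]\setminus W}.$$

If $f$ is a $k$-sum, then $f^\varphi$ is a $k2^{|W|}$-sum with parameters $(d,\beta,2^dr)$. We can estimate $\langle\sigma^\varphi,\psi\rangle$ by averaging $\varphi\psi$ over samples from $\sigma$.

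**Definition 4.2 (Flat functions).** *A* rule at $i$ *is a function $\Lambda_i=-2\sum_{T:\,i\in T\subseteq N_i}\lambda_{i,T}\chi_T$, where $N_i\ni i$ is a set of at most $d+1$ coordinates and $\|\Lambda_i\|_\infty\le\beta+1$. A function $g\ne0$ is* $\eta$-flat *if at each of its coordinates $i$ there is a rule with*
$$\sum_x\big|g(x^{\oplus i})-e^{\Lambda_i(x)}g(x)\big|\le\eta\|g\|_1.\tag{5}$$

**Lemma 4.3 (Isolation).** *Let $f\ne0$ be a $k$-sum and let $0<\eta\le1/2$. There is a filter $\varphi$ of width at most $(d+1)r\ln k$ such that $f^\varphi$ is $\eta$-flat and $\|f^\varphi\|_1\ge\eta^{O(L)}\|f\|_1$.*

*Proof.* Start with the empty filter and $g=f$. At each remaining coordinate $i$, let $\Lambda_i$ be the most frequent derivative among the terms of $g$. If (5) holds at every $i$, stop.

Otherwise, take a violating $i$. For some assignment $z$ to the remaining coordinates of $N[i]$, the function
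$$g'=e^{-\beta}\big(g(z^{\oplus i},\cdot)-e^{\Lambda_i(z)}g(z,\cdot)\big)$$
has $\|g'\|_1\ge e^{-\beta}2^{-d-1}\eta\|g\|_1$. It is obtained from $g$ by a filter of width at most $d+1$. Its terms are restrictions of those of $g$, and the terms with derivative $\Lambda_i$ have been cancelled. Replace $g$ by $g'$ and repeat.

Each step removes at least a $1/r$ fraction of the terms and leaves a nonzero function. Hence there are at most $r\ln k$ steps. □

**Lemma 4.4 (Rigidity).** *Let $g=\sum_jc_je^{Q_j}$ be an $\eta$-flat $k$-sum, where $\eta\le n^{-CL^3}$, and put $m=\sum_xg(x)$. From the rules alone one can compute, in polynomial time, a $(d,\beta+2)$-local Hamiltonian $F$ such that:*

*(i) $|m|\ge\|g\|_1/2$ and $\|g/m-\nu_F\|_1\le n^{O(L^3)}\eta$.*

*(ii) If $\gamma\in(0,1]$ and $\eta\le(\gamma/n)^{CL^3}$, then some $Q_j-F$ has only $O(L^2)$ coordinates of influence at least $\gamma$.*

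*Proof.* The rules can be glued into a $(d,\beta+2)$-local $F$ with $\|\partial_iF-\Lambda_i\|_\infty=O(\eta)$. This routine step is Claim A.1 in the appendix.

Let $p=\nu_F$ and $G=g/p$. Then $G$ is a $k$-sum with terms $Q_j-F$ and parameters $(2d,2\beta+2,r)$, and $p$ is smooth for these parameters. We have $\|G\|_p=\|g\|_1$ and
$$p(x^{\oplus i})\,\partial_iG(x)=g(x^{\oplus i})-e^{\partial_iF(x)}g(x).$$
Since $|\partial_iG|$ does not depend on $x_i$, inequality (5) gives $\mathcal E(G)=O(\eta)\|g\|_1$.

By Theorem 3.1(i), $\|g-ap\|_1\le n^{O(L^3)}\eta\|g\|_1$ for some $a$. Summing over $x$ gives the same bound on $|m-a|$, and (i) follows when $C$ is large. If (ii) failed, Theorem 3.1(ii) would give $\|g\|_1<\|g\|_1$. □

**Theorem 4.5.** *Every $k$-sum $f$ satisfies*
$$\|f\|_1\le n^{O(L^4)}\max_{|S|\le CL}|\langle f,\chi_S\rangle|.$$

*Proof.* Assume $f\neq0$. Apply Lemma 4.3 with $\eta=n^{-C'L^3}$ for a large $C'$, and then Lemma 4.4(i). We obtain a filter of width $O(L)$ with
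$$|\langle f,\varphi\rangle|=\Big|\sum_xf^\varphi(x)\Big|\ge n^{-O(L^4)}\|f\|_1.$$
The absolute values of the Fourier coefficients of each $\varphi_i$ sum to $\|\varphi_i\|_\infty\le1$. Hence those of $\varphi$ also sum to at most $1$. □

Theorem 1.4 follows, because $\sigma(\pi,H)-\sigma(\pi',H')$ is a $2k$-sum on the union of the two graphs.

## 5 Recovering mixtures with unknown correlated noise

### 5.1 Recovering the noise

Let $\sigma=\sigma(\pi,H)$. We first find a filter that makes $\sigma$ flat.

**Claim 5.1.** *Let $0<\eta\le n^{-CL^3}$. In time $(n^{L^4}/\eta)^{O(L^2)}$ one can find a filter $\varphi$ of width $O(L)$, and rules, such that with probability at least $0.999$:*

- *$\sigma^\varphi$ is $\eta$-flat with these rules;*
- *$|\sum_x\sigma^\varphi(x)|\ge(\eta/n^{L^4})^{O(L)}$.*

*Proof.* We consider only filters obeying the width bound of Lemma 4.3. For such a filter and a rule $\Lambda_i$, the *residual*
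$$x\mapsto\sigma^\varphi(x^{\oplus i})-e^{\Lambda_i(x)}\sigma^\varphi(x)$$
is a $k^{O(1)}$-sum with constant parameters. Its graph is that of $H$ together with a clique on $N_i$. By Theorem 4.5, its $\ell_1$ norm is at most $D=n^{O(L^4)}$ times its largest correlation with a character of degree at most $s=O(L)$.

Put $\zeta=\eta/(2D)$. Lemma 4.3 gives a filter $\varphi^*$ for which $\sigma^{\varphi^*}$ is $(\zeta/10)$-flat, with rules of norm at most $\beta$. Moreover $A:=\|\sigma^{\varphi^*}\|_1\ge4\tau$, for an explicit $\tau=\zeta^{O(L)}$. By Lemma 4.4, the total mass of $\sigma^{\varphi^*}$ is at least $A/2$ in absolute value.

Enumerate all filters whose values $\varphi_i(0),\varphi_i(1)$ are multiples of $c\zeta\tau/n$. For each filter, and separately for each $i$, enumerate all rules with coefficients on the same grid. Estimate the following quantities within $\zeta\tau/4$:

- the mass $m=\sum_x\sigma^\varphi(x)$, whose estimate we call $\tilde m$;
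- the correlations of each residual with all characters of degree at most $s$.

Each is the expectation of a bounded function under $\sigma$, so Hoeffding's inequality applies. Accept a filter if $|\tilde m|\ge\tau$ and, at every $i$, some rule has all its estimates at most $\zeta|\tilde m|$ in absolute value. The total time is $(n/\zeta\tau)^{O(L)}$, as claimed.

Some filter is accepted. Indeed, rounding $\varphi^*$ and its rules toward zero changes each tested quantity by at most $\zeta\tau/4$. For the rounded filter, $|\tilde m|\ge3A/8\ge\tau$. Its residual estimates are at most $\zeta A/10+\zeta\tau/2\le\zeta|\tilde m|$.

Conversely, any accepted filter has $|m|\ge\frac34|\tilde m|\ge\tau/2$. Its tested correlations are at most $\frac54\zeta|\tilde m|\le2\zeta\|\sigma^\varphi\|_1$. Thus each of its residuals has norm at most $2D\zeta\|\sigma^\varphi\|_1=\eta\|\sigma^\varphi\|_1$. □

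**Algorithm: Recover-Noise**

- **Input:** Samples from $\sigma$, and an accuracy $\xi$.
- **Output:** $F$, the list $\mathcal H$, and the numbers $z(\hat H)$.

1. Set $\gamma=\xi/(2^{d+2}n)$ and $\eta=(\gamma/n)^{CL^3}$. Use Claim 5.1 to find a filter $\varphi$ on a set $W$, and its rules.
2. Compute $F$ by Lemma 4.4. Regard it also as a function of all $n$ coordinates that ignores $W$.
3. Enumerate all sets $B$ of at most $CL^2$ coordinates. For each, add to $\mathcal H$ every $(d,\beta+1)$-local $\hat H$ such that:
   - for $T\subseteq B$, the coefficient $\hat H_T$ is a multiple of $\gamma$;
   - for $T\not\subseteq B$, it equals $F_T$ if $|F_T|\ge\gamma$, and $0$ otherwise.
4. For each $\hat H\in\mathcal H$, let $\psi(x)=2^{-|W|}\sum_{y\in\{0,1\}^W}e^{\hat H(y,x)-F(x)}$. Let $z(\hat H)$ be the logarithm of an empirical estimate of $\mathbb E_\sigma[\varphi\psi]/\mathbb E_\sigma[\varphi]$.

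*Proof of Theorem 1.3.* The terms of $\sigma^\varphi$ are the $k^{O(1)}$ restrictions $H^v(y,\cdot)$. By Lemma 4.4(ii), for some center $v$ and some $y$, only $O(L^2)$ coordinates have influence at least $\gamma$ on $H^v(y,\cdot)-F$. Let $B$ consist of these coordinates, of $W$, and of the neighbors of $W$ in the graph of $H$. For $i\notin B$, the function $\partial_iH^v$ does not depend on the coordinates in $W$. So (1) gives
$$|H^v_T-F_T|<\gamma/2\qquad(T\not\subseteq B),$$
which proves the first assertion.

For this $B$, choose the free coefficients in step 3 by rounding those of $H^v$ toward zero. The resulting $\hat H$ has $\hat H_T=0$ whenever $H_T=0$, and $|\hat H_T-H^v_T|\le3\gamma/2$ for all $T$. It is therefore $(d,\beta+1)$-local, and $\|\hat H-H^v\|_\infty\le\xi$. This proves the second assertion.

Every candidate satisfies $\|\hat H-F\|_\infty\le O(L^2)+2^dn\gamma=O(L^2)$. Hence $e^{-O(L^2)}\le\psi\le e^{O(L^2)}$. With $m=\mathbb E_\sigma[\varphi]$, we have
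$$\frac{Z(\hat H)}{Z(F)}=\langle\nu_F,\psi\rangle,\qquad\frac{\mathbb E_\sigma[\varphi\psi]}{\mathbb E_\sigma[\varphi]}=\langle\sigma^\varphi/m,\psi\rangle.$$
Here the partition functions are sums over $\{0,1\}^n$, and the inner products are over the coordinates outside $W$. By Lemma 4.4(i), these two quantities agree up to relative error $e^{O(L^2)}n^{O(L^3)}\eta\le\xi/10$. The lower bound on $|m|$ in Claim 5.1 lets us estimate the second one to the same relative accuracy. This proves the third assertion.

There are $n^{O(L^2)}$ choices of $B$ and of a graph of degree at most $d$ on it. Each choice has $O(L^2)$ free coefficients, so $|\mathcal H|\le(n/\xi)^{O(L^2)}$. The time is dominated by step 1, and is $n^{O(L^6)}\xi^{-O(L^5)}$. □

### 5.2 Recovering the centers

In this subsection $H$ denotes a *known* $(d,\beta+1)$-local Hamiltonian, and neighborhoods refer to its graph. A shift only permutes the conditional probabilities at a coordinate. This yields tests to which different centers cannot contribute with opposite signs.

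**Claim 5.2.** *For each $i$ one can compute a bounded function $\psi_i$ of the coordinates in $N[i]$ with the following property. Let $x\sim\nu_{H^v}$, and condition on any values of the coordinates outside $N[i]$. Then the expectation of $\psi_i(x)$ is at least $c\|\partial_iH^v-\partial_iH\|_\infty$. It is zero if $v$ vanishes on $N[i]$.*

*Proof.* For $z\in\{0,1\}^{N[i]}$, let $P(z)=1/(1+e^{\partial_iH(z)})$. Under $\nu_{H^v}$, the probability that $x_i=z_i$, given that $x$ agrees with $z$ on the neighbors of $i$, is $P(z\oplus v)$.

List the strings as $z_1,\dots,z_h$ in decreasing order of $P$. Let $q_t$ be the conditional probability that $x$ agrees with $z_t$ on $N[i]\setminus\{i\}$. There is a constant $\theta>0$ such that $2\theta\le q_t\le1$ for every $v$ and every conditioning. Define
$$\psi_i(x)=\sum_{t=1}^h\theta^t\Big(P(z_t)\,\mathbf 1[x=z_t\text{ on }N[i]\setminus\{i\}]-\mathbf 1[x=z_t\text{ on }N[i]]\Big).$$
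Its conditional expectation is $\sum_ta_tb_t$, where $a_t=\theta^tq_t$ and $b_t=P(z_t)-P(z_t\oplus v)$.

The partial sums $B_t=b_1+\dots+b_t$ are nonnegative, because $z_1,\dots,z_t$ carry the $t$ largest values of $P$. Also $B_h=0$ and $a_{t+1}\le a_t/2$. Summation by parts gives
$$\sum_ta_tb_t=\sum_{t<h}(a_t-a_{t+1})B_t\ge c\max_tB_t\ge c\max_t|b_t|.$$
The derivative of $1/(1+e^s)$ is bounded away from zero on $[-\beta-1,\beta+1]$, so the lower bound follows. If $v$ vanishes on $N[i]$, then every $b_t$ is zero. □

**Lemma 5.3.** *For $\delta\in(0,1)$ there are $\xi=(\delta/n)^{O(L)}$ and an algorithm with the following behavior. Given $H$ and samples from any distribution $\sigma$, it runs in time $(n/\delta)^{O(L)}$ and outputs a set $U$ of at most $n^{O(L)}$ strings.*

*Suppose that $\sigma$ is within statistical distance $2\xi$ of $\sigma(\pi,H)$, where $\pi$ has support size at most $k$. Then, with probability at least $0.99$, for every $v$ with $\pi(v)\ge\delta/k$ there is $u\in U$ with $\|H^u-H^v\|_\infty\le\delta$.*

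*Proof.* Call such a center *heavy*. Let $\mathcal T$ be the family of sets $T$ with $|H_T|\ge\delta/(2^{d+1}n)$. If $\chi_T(u)=\chi_T(v)$ for all $T\in\mathcal T$, then $\|H^u-H^v\|_\infty\le\delta$. So it suffices to list the sign vectors $(\chi_T(v))_{T\in\mathcal T}$ of the heavy centers. For each listed vector we then find a matching $u$, if one exists, by linear algebra over $\mathbb F_2$.

Let $m=\lfloor2^{d+1}\ln k\rfloor+1$. Consider any $T_1,\dots,T_m\in\mathcal T$ whose least elements $i_1,\dots,i_m$ are distinct and scattered. For patterns $a_s\in\{0,1\}^{N[i_s]}$, padded with zeros, put
$$\Psi(a_1,\dots,a_m)=\mathbb E_{x\sim\sigma(\pi,H)}\prod_{s=1}^m\psi_{i_s}(x\oplus a_s).$$
Given the center and the coordinates outside the blocks $N[i_s]$, these blocks are independent. By Claim 5.2, each center makes a nonnegative contribution to $\Psi$. The contribution is zero if the center agrees with some $a_s$ on $N[i_s]$.

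Choose each $a_s$ to be the most frequent pattern among the centers not yet matched. Each step matches at least a $2^{-d-1}$ fraction of them, so after $m$ steps all are matched. Thus $\min\Psi=0$.

On the other hand, suppose that a heavy $v$ has $\chi_{T_s}(v)=-\chi_{T_s}(a_s)$ for all $s$. Then (1) and Claim 5.2 give
$$\Psi(a_1,\dots,a_m)\ge\alpha:=(\delta/k)(c\delta/n)^m.$$
For a suitable $\xi=(\delta/n)^{O(L)}$, samples from $\sigma$ let us estimate all values of $\Psi$, for all tuples, within $\alpha/3$. For each tuple $T_1,\dots,T_m$, take the patterns with the smallest estimate, and *forbid* the signs $(-\chi_{T_s}(a_s))_{s\le m}$ on this tuple. These patterns have $\Psi\le2\alpha/3$, so no heavy center has forbidden signs.

Any $2^d(d+1)^3m$ members of $\mathcal T$ contain a tuple of the above kind. Hence the family of sign vectors that avoid all forbidden signs has VC dimension $O(L)$. By the Sauer–Shelah lemma [Sau72], a family of VC dimension $D$ on $N$ points has at most $(N+1)^D$ members. Our family therefore has size $n^{O(L)}$.

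The same argument applies to each initial segment of $\mathcal T$, with the tuples that it contains. So we can enumerate the family by adding one sign at a time and discarding forbidden extensions. □

### 5.3 The full algorithm

It remains to fit the weights. We use greedy likelihood maximization, in the manner of Li and Barron [LB99]. For fresh samples $x_1,\dots,x_N$, a candidate $\hat H$ and a distribution $w$ on strings, define
$$\operatorname{score}(w,\hat H)=\frac1N\sum_{s=1}^N\ln\Big(\sum_uw(u)e^{\hat H(x_s\oplus u)}\Big)-z(\hat H).$$
By Theorem 1.3, this is within $\xi$ of the empirical log-likelihood of $\sigma(w,\hat H)$ plus $\ln Z(F)$. The last term is the same for all candidates.

**Algorithm: Recover-Population**

- **Input:** Samples from $\sigma=\sigma(\pi,H)$, and an accuracy $\varepsilon$.
- **Output:** $\hat\pi$ and $\hat H$.

1. Set $\delta=c\varepsilon^2/n$, and take $\xi\le\delta$ as in Lemma 5.3. Run Recover-Noise.
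2. For each $\hat H\in\mathcal H$, compute $U$ by Lemma 5.3. Discard $\hat H$ if $U$ is empty.
3. For each remaining $\hat H$, start with a point mass $w$ in $U$. Repeat the following $J=\lceil Ck(\log n+\varepsilon^{-2})\rceil$ times: replace $w$ by the highest-scoring distribution $(w+t\mathbf 1_u)/(1+t)$. Here $u\in U$, and $t\in[0,1]$ is a multiple of $\kappa=1/\lceil96k/\varepsilon^4\rceil$.
4. Output the pair $(w,\hat H)$ with the highest score.

**Claim 5.4.** *Fix $\hat H$, and let $w^*$ be any distribution on at most $k$ elements of $U$. Step 3 ends with $\operatorname{score}(w,\hat H)\ge\operatorname{score}(w^*,\hat H)-\varepsilon^2/4$.*

*Proof.* Write $p_u=\nu_{\hat H^u}$, $q=\sigma(w,\hat H)$ and $q^*=\sigma(w^*,\hat H)$. Let $\tilde{\mathbb E}$ denote the empirical average. The gap between the scores is $\Delta=\tilde{\mathbb E}\ln(q^*/q)$. It is initially $O(n)$, and it never increases because $t=0$ is allowed.

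A step $(u,t)$ gains $\tilde{\mathbb E}\ln(1+tp_u/q)-\ln(1+t)$. Suppose that $\Delta>\varepsilon^2/4$, and put $\theta=1-e^{-\Delta}$. The gains of the steps $(u,\theta w^*(u))$, for $u$ in the support of $w^*$, sum to at least
$$\tilde{\mathbb E}\ln(1+\theta q^*/q)-\theta\ \ge\ \ln(1+\theta e^\Delta)-\theta\ =\ \Delta-1+e^{-\Delta}\ \ge\ \tfrac13\min(\Delta,\Delta^2).$$
The first inequality uses the convexity of $y\mapsto\ln(1+\theta e^y)$.

Rounding $t$ up to a multiple of $\kappa$ loses at most $\kappa$. So some allowed step gains at least $\min(\Delta,\Delta^2)/(6k)$. The gap falls to $1$ within $O(k\log n)$ steps. After that, $1/\Delta$ grows by at least $1/(6k)$ per step until $\Delta\le\varepsilon^2/4$. □

*Proof of Theorem 1.1.* By Theorem 1.3, some $H^*\in\mathcal H$ is within $\xi$ of a shift $H^{v_0}$ in the supremum norm. Put $\pi'(v)=\pi(v\oplus v_0)$. Then $\sigma=\sigma(\pi',H^{v_0})$ is within statistical distance $2\xi$ of $\sigma(\pi',H^*)$. So Lemma 5.3 applies to $H^*$ and $\pi'$.

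Define $w^*$ by moving each heavy center of $\pi'$ to its representative in $U$, and each other center to an arbitrary element of $U$. The latter centers have total mass at most $\delta$. For any two Hamiltonians, $\mathrm{KL}(\nu_Q\|\nu_{Q'})\le2\|Q-Q'\|_\infty$. Joint convexity of the divergence therefore gives
$$\mathrm{KL}\big(\sigma\,\|\,\sigma(w^*,H^*)\big)\le2(\xi+\delta)+O(\delta n)\le\varepsilon^2/4.$$

Step 3 has at most $|\mathcal H|(2^{n+1}/\kappa)^{J+1}$ possible outcomes, and their log-probabilities are $O(n)$ in absolute value. Take $N=\operatorname{poly}(n,k,1/\varepsilon)$. With probability at least $0.99$, the empirical log-likelihoods of all these outcomes, and of $(w^*,H^*)$, are within $\varepsilon^2/8$ of their expectations. By Claim 5.4, the output then satisfies
$$\mathrm{KL}\big(\sigma\,\|\,\sigma(\hat\pi,\hat H)\big)\le\frac{\varepsilon^2}4+\frac{\varepsilon^2}4+2\cdot\frac{\varepsilon^2}8+2\xi\le\varepsilon^2.\tag{6}$$
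Pinsker's inequality bounds the statistical distance by $\varepsilon$.

The support of $\hat\pi$ has size at most $J+1$. Since $\xi=(\varepsilon/n)^{O(L)}$, the running time is $(n/\varepsilon)^{O(L^6)}$. □

*Proof of Corollary 1.2.* Run the algorithm with accuracy $\varepsilon'=\varepsilon^2(nk)^{-CL}$, where $C$ now also depends on $\mu$. Before step 4, restrict each $w$ to its $k$ heaviest strings and renormalize. Include these truncated outcomes in the union bound above.

The bound (6), with $\varepsilon'$ in place of $\varepsilon$, also holds for the untruncated $w$ computed for $H^*$. Hence $\|\sigma(w,H^{v_0})-\sigma(\pi',H^{v_0})\|_1=O(\varepsilon')$. Convolution multiplies Fourier coefficients, so $\mu$-boundedness gives
$$|\langle w-\pi',\chi_S\rangle|=O(\varepsilon'\mu^{-L-1})\qquad(|S|\le L+1).$$
By Claim A.2, $\|w-\pi'\|_1\le c\varepsilon^2/n$. Truncation moves $w$ by at most twice this amount. The noisy distribution $q$ of the truncated pair therefore satisfies
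$$\mathrm{KL}(\sigma\|q)\le\langle\sigma-q,\ln(\sigma/q)\rangle\le O(n)\|\sigma-q\|_1\le\varepsilon^2.$$
The highest-scoring pair then has divergence at most $2\varepsilon^2$, and Pinsker's inequality applies. The running time is $(n/\varepsilon')^{O(L^6)}\le(nk/\varepsilon)^{O(L^7)}$. □

## A Technical claims

**Claim A.1.** *Let $g$ be $\eta$-flat with rules $\Lambda_i$, where $\eta$ is below a suitable constant. From the rules one can compute a $(d,\beta+2)$-local $F$ with $\|\partial_iF-\Lambda_i\|_\infty=O(\eta)$ for all $i$.*

*Proof.* Let $S$ be a set of at most $2d+2$ coordinates, and let $m(z)=\sum_{x:\,x_S=z}|g(x)|$. Some $z$ has $m(z)\ge2^{-|S|}\|g\|_1$. For $i\in S$, inequality (5) gives $m(z^{\oplus i})\ge e^{-\beta-1}m(z)-\eta\|g\|_1$. Hence $m(z)\ge c\|g\|_1$ for every $z$. It follows that any function $\psi$ of $x_S$ satisfies
$$\|\psi g\|_1\ge c\|\psi\|_\infty\|g\|_1.\tag{7}$$

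For $i\ne j$, apply (5) twice, in both orders. Each of the functions
$$e^{\Lambda_i(x)+\Lambda_j(x^{\oplus i})}g(x)\qquad\text{and}\qquad e^{\Lambda_j(x)+\Lambda_i(x^{\oplus j})}g(x)$$
is within $O(\eta)\|g\|_1$ of $g((x^{\oplus i})^{\oplus j})$ in $\ell_1$. The exponents are bounded, so (7) shows that they differ by $O(\eta)$ everywhere. Their difference is
$$\partial_i\Lambda_j-\partial_j\Lambda_i=4\sum_{T\ni i,j}(\lambda_{j,T}-\lambda_{i,T})\chi_T,$$
where we set $\lambda_{i,T}=0$ for $T\not\subseteq N_i$. Thus $|\lambda_{i,T}-\lambda_{j,T}|=O(\eta)$ whenever $i,j\in T$.

Set $F_T=\lambda_{\min T,T}$ if $T\subseteq N_i$ for all $i\in T$, and $F_T=0$ otherwise. For $i\in T$ we have $|F_T-\lambda_{i,T}|=O(\eta)$, and both numbers vanish unless $T\subseteq N_i$. So $F$ is supported on a graph of degree at most $d$, and $\|\partial_iF-\Lambda_i\|_\infty=O(\eta)\le1$. □

**Claim A.2.** *Let $w,\pi$ be distributions on $\{0,1\}^n$, where $\pi$ has support $V$ of size at most $k$. If $|\langle w-\pi,\chi_S\rangle|\le\alpha$ for all $|S|\le L+1$, then $\|w-\pi\|_1\le(nk)^{O(L)}\alpha$.*

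*Proof.* The function $f=w-\pi$ is nonnegative outside $V$. Its sum over any subcube of codimension at most $L+1$ is at most $\alpha$ in absolute value.

Take the sets $S_v$ and the graph of Theorem 2.2. Fix $v\in V$, and let $a\ge0$ bound $|f|$ on the out-neighbors of $v$. For $i\notin S_v$, consider the subcube of strings that agree with $v$ on $S_v$ and differ from it at $i$. On this subcube $f$ can be negative only at out-neighbors of $v$. So the sum of $|f|$ over it is at most $\alpha+2ka$.

These subcubes cover all strings other than $v$ that agree with $v$ on $S_v$. Therefore
$$|f(v)|\le\alpha+n(\alpha+2ka).$$
Induction from the sinks of the graph gives $|f(v)|\le(4nk)^{L+1}\alpha$ for all $v\in V$. Finally, $f$ sums to zero and is negative only on $V$, so $\|f\|_1\le2\sum_{v\in V}|f(v)|$. □
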